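# A distribution for any number of unit vectors with Cauchy marginals and conditionals

Claude

*Autonomous unpublished manuscript*

For every $n$ and $d\ge2$ we construct a distribution of $n$ dependent unit vectors in $\mathbb R^d$ under which each vector, given any subset of the others, is spherical Cauchy. The density is explicit, and the resulting family is closed under marginalization, conditioning and Möbius transformations. On the circle, the density is a Vandermonde product divided by a squared determinant. Its pairs follow Kato's Brownian model and its triples follow the trivariate wrapped Cauchy copula. We then prove a converse. For $d\ne3,7$, every infinite pairwise dependent family with Cauchy conditionals is a Möbius image of our model. Unless $d=2,4$ or $8$, the same is true of finite families. For $d=3$ we obtain a larger quaternionic model, indexed by the hyperbolic plane, and show that there is no other. The case $d=7$ is settled only in part. Finally, if Euclidean exit distributions are required instead of Cauchy ones and $d\ge3$, Kato's model is the only dependent pair and admits no pairwise dependent extension.

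## 1. Introduction

Directional observations often come in groups of more than two. Examples are the torsion angles of neighbouring amino acids and the wind directions recorded at a station over one day. For linear data, the multivariate normal family is convenient because its marginals and conditionals are again normal. Prediction and the treatment of missing values then reduce to explicit formulae. It is natural to seek a family with the same property for unit vectors.

For two angles such a family is known. Kato (2009) studied the points at which Brownian motion leaves two concentric spheres. His model $BS_d(\rho Q)$ has uniform marginals and exit distributions as conditionals. For $d=2$ it belongs to the class of Wehrly and Johnson (1980), and its conditionals are wrapped Cauchy. Kato and Pewsey (2015) applied Möbius transformations to it and obtained a bivariate family with wrapped Cauchy marginals and conditionals. Kato, Ley, Loizidou and Mardia (2024) found a copula with this property for three angles.

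Models for more angles keep only part of the property. The multivariate von Mises family of Mardia *et al.* (2008) is not closed under marginalization. In the Markov process of Kato (2010), a variable given both of its neighbours is not wrapped Cauchy. The latent variable circulas of Jones, Pewsey and Kato (2015) and Carrière, Lhéritier and Cazals (2026) are closed under marginalization, but their conditionals are in general not wrapped Cauchy. Conditional specification (Arnold, Castillo and Sarabia (1999)) controls the law of each variable given all the others, but not given a subset. To our knowledge, no pairwise dependent model with the full property has been given for four or more angles.

This paper constructs such a model for any number of unit vectors in any dimension, and determines how far it is unique. On the circle, the Brownian dependence structure turns out to be unavoidable. Whenever all conditionals are wrapped Cauchy and all pairs are dependent, the pairs are, up to Möbius transformations, those of the exit directions of one Brownian particle from concentric circles.

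The model is defined in Section 2 and its properties are derived in Section 3. Section 4 gives the determinant formula for the circle. The characterization theorems are stated in Section 5. The longer proofs are in the appendices.

## 2. A model for $n$ unit vectors

### 2.1. Definition of the model

All densities are taken with respect to products of the uniform probability measure on $S^{d-1}$, and $x'$ denotes the transpose of $x$. The *spherical Cauchy* distribution has density

$$
f(u)=\left(\frac{|1-\|\phi\|^2|}{\|u-\phi\|^2}\right)^{d-1},\qquad u\in S^{d-1};\ \|\phi\|\ne1. \tag{2.1}
$$

For $d=2$ it is the wrapped Cauchy distribution. These laws are exactly the images of the uniform law under Möbius transformations of the sphere (McCullagh (1996), Kato and McCullagh (2020)). We allow Möbius transformations to reverse orientation. Those that preserve the uniform law are the orthogonal ones.

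**Definition 1.** A vector $(U_1,\dots,U_n)$ of unit vectors with a positive continuous density is *completely Cauchy* if the law of $U_j$ given $U_A=u_A$ is spherical Cauchy for every $j$, every set $A\not\ni j$ (possibly empty) and every $u_A$. An infinite family is completely Cauchy if its finite subfamilies are.

This property is preserved by marginalization, by conditioning and by applying a Möbius transformation to each component.

For $a,x\in\mathbb R^d$ with $\|a\|\ne\|x\|$, put

$$
T_ax=\frac{\|x\|^2-\|a\|^2}{\|x-a\|^2}(x-a)-a,\qquad
\kappa(a,x)=\frac{|\|x\|^2-\|a\|^2|}{\|x-a\|^2}. \tag{2.2}
$$

The vector $T_ax$ is the reflection of $x$ in the line spanned by $x-a$, so $\|T_ax\|=\|x\|$. On a sphere $\|x\|=r\ne\|a\|$, the map $T_a$ is an inversion followed by a similarity. It is therefore a Möbius transformation of that sphere, with scale factor $\kappa(a,x)$ and inverse $T_{-a}$. For $r=1$ it is the map used by Kato and McCullagh (2020).

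Let $r_1,\dots,r_n$ be distinct positive numbers. Let $W_1,\dots,W_n$ be independent and uniform on $S^{d-1}$, and put $Y_j=r_jW_j$. Our model is the law of

$$
U_j=r_j^{-1}\,T_{-Y_1}T_{-Y_2}\cdots T_{-Y_{j-1}}Y_j,\qquad j=1,\dots,n. \tag{2.3}
$$

We write $U\sim MC_d(r)$. The law is unchanged if one orthogonal matrix is applied to all components, or if all $r_j$ are multiplied by one constant.

### 2.2. Probability density function

Given $u_1,\dots,u_n$, define

$$
x_j^{(1)}=r_ju_j,\qquad x_j^{(i+1)}=T_{x_i^{(i)}}\,x_j^{(i)}\quad (i<j). \tag{2.4}
$$

The construction (2.3) appears to depend on the order of the variables. The essential fact is that it does not.

**Theorem 1.** *The density of $MC_d(r)$ is*

$$
c(u;r)=\prod_{i<j}\kappa\big(x_i^{(i)},x_j^{(i)}\big)^{d-1}. \tag{2.5}
$$

*It is invariant under permutations of the pairs $(u_j,r_j)$.*

The proof is in Appendix A. The algebraic identity used there is known from the factorization of noncommutative polynomials (Gelfand and Retakh (1996)) and from polygon recutting (Adler (1993), Izosimov (2022)).

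## 3. Properties of the model

### 3.1. Marginals and conditionals

**Theorem 2.** *Let $U\sim MC_d(r)$ and $A\subset\{1,\dots,n\}$.*

(i) *$U_A\sim MC_d(r_A)$. In particular, each $U_j$ is uniform, and $(U_i,U_j)$ has density*

$$
\left(\frac{1-\rho_{ij}^2}{1-2\rho_{ij}u_i'u_j+\rho_{ij}^2}\right)^{d-1},\qquad \rho_{ij}=e^{-\delta_{ij}}, \tag{3.1}
$$

*where $\delta_{ij}=|\log r_i-\log r_j|$.*

(ii) *Given $U_A=u_A$, there are Möbius transformations $g_j$ such that $(g_j(U_j))_{j\notin A}\sim MC_d(r_{A^c})$.*

(iii) *$U$ is completely Cauchy.*

**Proof.** By Theorem 1 we may take $A=\{1,\dots,m\}$. Then (i) follows from (2.3) and (2.5). Fixing $U_A$ is the same as fixing $Y_1,\dots,Y_m$. The map $g_j(u)=r_j^{-1}T_{Y_m}\cdots T_{Y_1}(r_ju)$ removes the first $m$ transformations in (2.3), which proves (ii). Each $g_j(U_j)$ is conditionally uniform, so (iii) follows. $\square$

Thus the componentwise Möbius images of the laws $MC_d(r)$ form a family closed under marginalization and conditioning. By (i) and Kolmogorov's extension theorem, the model also defines a process indexed by $r\in(0,\infty)$, stationary in $\log r$.

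### 3.2. Simulation and a pivotal statistic

Formula (2.3) generates an exact variate with $O(n^2d)$ operations. The recursion (2.4) evaluates the likelihood at the same cost. It also recovers $W_j=x_j^{(j)}/r_j$. These $n$ vectors are independent and uniform, so they form a pivotal statistic for $r$.

### 3.3. A larger model for $d=3$

Identify $\mathbb R^3$ with the imaginary quaternions. To a point $\lambda=s+\mathrm ir$ of the upper half-plane attach the sphere $\{s+ru;\ u\in S^2\}$ of quaternions, which is a conjugacy class. If $x$ and $a$ lie on the spheres of distinct points $\lambda$ and $\mu$, put $T_ax=(x-a)x(x-a)^{-1}$. Since $x^2=2sx-|\lambda|^2$,

$$
T_ax=2s-a-(a^2-2sa+|\lambda|^2)(x-a)^{-1}.
$$

Hence $T_a$ is a Möbius transformation of the sphere of $\lambda$. Its scale factor is

$$
\kappa(a,x)=\frac{|\lambda-\mu|\,|\lambda-\bar\mu|}{|x-a|^2},
$$

which is again symmetric.

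For distinct $\lambda_j=s_j+\mathrm ir_j$, start (2.4) from $x_j^{(1)}=s_j+r_jU_j$. Let $MQ(\lambda)$ be the law of $U$ under which the $x_j^{(j)}$ are independent and uniform on their spheres. The proofs of Theorems 1 and 2 apply without change. In (3.1), $\delta_{ij}$ is now the hyperbolic distance between $\lambda_i$ and $\lambda_j$, because $|x_i^{(1)}-x_j^{(1)}|^2=2r_ir_j(\cosh\delta_{ij}-u_i'u_j)$.

## 4. The circular case

### 4.1. A determinant formula

For $d=2$ we write the variables as complex numbers $z_j$ of modulus one. Let $D_n(z)$ be the $n\times n$ determinant whose $j$th row is

$$
(1,\ r_jz_j,\ r_j^2,\ r_j^3z_j,\ r_j^4,\ \dots).
$$

**Theorem 3.** *The density of $MC_2(r)$ is*

$$
c(z;r)=\frac{\prod_{i<j}|r_i^2-r_j^2|}{|D_n(z)|^2}. \tag{4.1}
$$

**Proof.** In complex notation,

$$
\zeta_j:=\frac{T_{r_1z_1}(r_jz_j)}{r_j}=\frac{r_jz_j-r_1z_1}{r_j-r_1\bar z_1z_j}.
$$

Number the columns from $0$. Working from the right, subtract from column $m+1$ the multiple $r_1z_1$ of column $m$ if $m$ is even, and the multiple $r_1\bar z_1$ if $m$ is odd. The first row becomes $(1,0,\dots,0)$. Row $j$, without its first entry, becomes $(r_jz_j-r_1z_1)(1,r_j\bar\zeta_j,r_j^2,\dots)$. Therefore

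$$
|D_n(z)|=\prod_{j\ge2}|r_jz_j-r_1z_1|\cdot|D_{n-1}(\zeta_2,\dots,\zeta_n)|.
$$

By induction $|D_n(z)|=\prod_{i<j}|x_j^{(i)}-x_i^{(i)}|$, and (2.5) gives (4.1). $\square$

### 4.2. Relation to other models

For $n=2$, (4.1) is the model $BC_+(\rho_{12})$ of Kato (2009), so $E(Z_i\bar Z_j)=\rho_{ij}$. For $n=3$, the determinant is a real linear combination of $z_1,z_2,z_3$, and (4.1) is the copula of Kato *et al.* (2024). Applying $z\mapsto \mathrm i(1-z)/(1+z)$ to each component gives a law on $\mathbb R^n$ whose univariate marginals and conditionals are all ordinary Cauchy.

The exit directions of a planar Brownian particle from circles of radii $r_j$ have the same pairs as (4.1), but they are not completely Cauchy. For $r_1<r_2<r_3$ their reciprocal density is proportional to $|z_2-\rho_{12}z_1|^2|z_3-\rho_{23}z_2|^2$, which has trigonometric degree two in $z_2$.

For finite $n$ the model can be perturbed. Put $D_n^*=z_1\cdots z_n\overline{D_n}$ and

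$$
c_\gamma(z)=\frac{(1-|\gamma|^2)\prod_{i<j}|r_i^2-r_j^2|}{|D_n-\gamma D_n^*|^2},\qquad 0<|\gamma|<1. \tag{4.2}
$$

Write $D_n=A+Bz_j$. The integral of $|A+Bz_j|^{-2}$ over $z_j$ is $\big||A|^2-|B|^2\big|^{-1}$. Passing to $D_n-\gamma D_n^*$ multiplies $|A|^2-|B|^2$ by $1-|\gamma|^2$. Hence $c_\gamma$ has the same proper marginals as (4.1) and is completely Cauchy. It differs from (4.1), since $D_n^*/D_n$ runs over the whole circle with $z_j$.

## 5. Characterizations

### 5.1. Cauchy conditionals

The next theorem is our main result. It assumes no symmetry, stationarity or parametric form of the joint law.

**Theorem 4.** *Let $(U_j)_{j\in\mathcal J}$ be a finite or infinite completely Cauchy family on $S^{d-1}$.*

(i) *If $U_i$ and $U_j$ each depend on $U_k$, then they depend on each other.*

*Suppose now that every pair is dependent. After a suitable Möbius transformation of each $U_j$, the following hold.*

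(ii) *Every pair has density (3.1). The $\delta_{ij}$ are the distances between distinct points $\log r_j$ of the line if $d\ne3,7$, and between distinct points $\lambda_j$ of the hyperbolic plane if $d=3,7$.*

(iii) *If $d\notin\{2,3,4,7,8\}$, then $U_A\sim MC_d(r_A)$ for every finite $A$. The same holds for $d=3,7$ when the $\lambda_j$ lie on a geodesic, with $\log r_j$ their coordinates along it.*

(iv) *If $d\in\{2,4,8\}$, then $U_A\sim MC_d(r_A)$ for every finite $A$ with $|\mathcal J\setminus A|\ge4$. In particular this holds for every finite $A$ when $\mathcal J$ is infinite.*

(v) *If $d=3$, then $U_A\sim MQ(\lambda_A)$ for every finite $A$.*

The proof is in Appendix B. Part (ii) shows that there is no Cauchy analogue of the normal family with an unrestricted correlation matrix. Among $n$ pairwise dependent angles, only $n-1$ of the $\rho_{ij}$ are free.

**Corollary 1.** *For $0<\rho<1$ there is exactly one law of a completely Cauchy sequence $Z_1,Z_2,\dots$ on the circle whose consecutive pairs are $BC_+(\rho)$. It is given by (4.1) with $r_j=\rho^j$.*

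**Proof.** Existence follows from Theorem 2. By Lemma 2 in Appendix B, all pairs of such a sequence have density (3.1), so the proof of Theorem 4 needs no transformations. The points $\log r_j$ are distinct, and consecutive ones are at distance $-\log\rho$. They therefore form an arithmetic progression, which we may reflect and translate. Now apply (iv). $\square$

Theorem 4 leaves two points open. First, (4.2) shows that some restriction on $A$ is needed in (iv), but we do not claim that four is the best number. Second, for $d=7$ and non-collinear $\lambda_j$ we determine the pairs and triples (Lemma 2), but not the higher marginals.

### 5.2. Exit conditionals

For $d\ge3$ the spherical Cauchy law differs from the exit distribution, whose density is $(1-\|\eta\|^2)/\|u-\eta\|^d$ with $\|\eta\|<1$. Kato's model $BS_d(\rho Q)$ has density $(1-\rho^2)/(1-2\rho u'Qv+\rho^2)^{d/2}$, where $Q\in O(d)$. The following result, proved in Appendix C, shows that our change of family is necessary.

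**Theorem 5.** *Let $d\ge3$, and let $(U_1,\dots,U_n)$ satisfy Definition 1 with exit distributions in place of spherical Cauchy ones. Then every dependent pair has a law $BS_d(\rho Q)$, and each $U_j$ belongs to at most one dependent pair.*

## Appendix A: Proof of Theorem 1

The recursion (2.4) inverts (2.3). The map $u\mapsto(x_j^{(j)}/r_j)_j$ is triangular. Its $j$th component is a Möbius function of $u_j$ with scale factor $\prod_{i<j}\kappa(x_i^{(i)},x_j^{(i)})$. This proves (2.5).

For the symmetry we use the identity

$$
T_{T_ab}\,T_ax=T_{T_ba}\,T_bx, \tag{A.1}
$$

where $a,b,x$ lie on three different spheres. Work in the Clifford algebra in which $xy+yx=2x'y$. There $T_ax=(x-a)x(x-a)^{-1}$, as in the quaternionic case. Put

$$
s=a+T_ab=(b^2-a^2)(b-a)^{-1}.
$$

This element is symmetric in $a$ and $b$, and $sa-a^2=sb-b^2$. The left side of (A.1) equals $PxP^{-1}$, where

$$
P=(T_ax-T_ab)(x-a)=x^2-sx+(sa-a^2).
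$$

Since $P$ is symmetric in $a$ and $b$, (A.1) follows.

Write $x_j=x_j^{(1)}$, and let $K_n(x_1,\dots,x_n)$ be the product (2.5) without the exponent. Then

$$
K_n(x_1,\dots,x_n)=\prod_{j\ge2}\kappa(x_1,x_j)\cdot K_{n-1}(T_{x_1}x_2,\dots,T_{x_1}x_n).
$$

By induction $K_n$ is symmetric in $x_2,\dots,x_n$. Let $\Phi$ be the map (A.1) with $a=x_1$ and $b=x_2$, and let $|D\Phi(x)|$ be its scale factor on the sphere through $x$. Applying the recursion twice and using the chain rule gives

$$
K_n=\kappa(x_1,x_2)\prod_{j\ge3}|D\Phi(x_j)|\cdot K_{n-2}(\Phi x_3,\dots,\Phi x_n).
$$

By (A.1) this is symmetric in $x_1$ and $x_2$. $\square$

## Appendix B: Proof of Theorem 4

### B.1. Pairs

To a density $f$ we attach the function $F=f^{-1/(d-1)}$. The densities (2.1) are those with $F=a+b'u$, $a>0$ and $a^2-\|b\|^2=1$. For a completely Cauchy vector, $F$ is therefore affine in each argument. If $F=a+b'u_j$, integrating out $u_j$ replaces $F$ by $(a^2-\|b\|^2)^{1/2}$.

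We often split an identity on the sphere into its even and odd parts. We also use that a nonzero polynomial function on the sphere vanishes only on a null set.

**Lemma 1.** *A completely Cauchy pair with uniform marginals has $F(u,v)=C-v'Ru$, where $C\ge1$ and $R'R=(C^2-1)I$.*

**Proof.** Write $F=a+b'u+c'v+v'Mu$. The identity $(a+b'u)^2-\|c+Mu\|^2=1$ and its counterpart in $v$ give $M'c=ab$, $Mb=ac$ and

$$
M'M=bb'+(a^2-1-\|c\|^2)I,\qquad MM'=cc'+(a^2-1-\|b\|^2)I.
$$

The smallest eigenvalues agree, so $\|b\|=\|c\|$. Then $a^2b=M'Mb=(a^2-1)b$, whence $b=c=0$. $\square$

Define the *distance* $\delta\in(0,\infty]$ of a completely Cauchy pair by $C=\coth\delta$, after making the marginals uniform. It is invariant under Möbius transformations, and it is finite exactly when the pair is dependent. In that case $R=Q/\sinh\delta$ with $Q\in O(d)$. We call a pair *standard* if it is dependent, has uniform marginals and has $Q=I$. Equivalently, its density is (3.1).

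### B.2. Triples

A *cross product* on $\mathbb R^m$ is a bilinear map such that $v'(w\times u)$ is alternating and $\|w\times u\|=1$ for orthonormal $u,w$. For $m\ge2$ one exists only if $m=3$ or $7$ (Brown and Gray (1967)).

Let $(U,V,W)$ be completely Cauchy, with $(U,W)$ and $(V,W)$ standard at distances $\delta_1$ and $\delta_2$. Write $C_i=\coth\delta_i$ and $S_i=1/\sinh\delta_i$. For fixed $w$, decompose $u=\xi w+u_\perp$ and $v=\eta w+v_\perp$ with $u_\perp,v_\perp\perp w$. The Möbius transformation

$$
T_{e^{-\delta_1}w}\,u=\frac{(C_1\xi-S_1)w+u_\perp}{C_1-S_1\xi} \tag{B.1}
$$

has scale factor $(C_1-S_1\xi)^{-1}$ and makes $U$ uniform given $W=w$. Transform $V$ in the same way. Let $C(w)$ and $R(w)$ be the parameters that Lemma 1 assigns to the transformed conditional pair.

**Lemma 2.** *The pair $(U,V)$ is standard, at distance $\delta_3$ say, and the triple is of one of two types.*

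(A) *$C(w)=C_3$, and $\delta_1,\delta_2,\delta_3$ are the sides of a possibly degenerate hyperbolic triangle, with angle $\theta$ opposite $\delta_3$. The matrix $R(w)/S_3$ fixes $w$ and acts on $w^\perp$ as $\cos\theta\,I+\sin\theta\,J_w$. If $\sin\theta\ne0$, then $J_wu=w\times u$ for a cross product, so $d\in\{3,7\}$. Moreover*

$$
F=\beta_0+\beta_1u'w+\beta_2v'w+\beta_3u'v-S_3\sin\theta\;v'(w\times u), \tag{B.2}
$$

*where the $\beta_i$ depend only on the three distances.*

(B) *$d\in\{2,4,8\}$. For some $\varepsilon=\pm1$ and some vector $g\ne0$, we have $\delta_3=|\delta_1+\varepsilon\delta_2|$, $\varepsilon\det R(w)\le0$ and*

$$
C(w)=C_3(1+\|g\|^2)^{1/2}+S_3\,g'w. \tag{B.3}
$$

**Proof.** Relative to $\mathbb Rw\oplus w^\perp$, write $R=\begin{pmatrix}q&\tilde y'\\ y&N\end{pmatrix}$. Changing variables by (B.1) gives

$$
\begin{aligned}
F={}&C(C_1-S_1\xi)(C_2-S_2\eta)-q(C_1\xi-S_1)(C_2\eta-S_2)\\
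&-(C_1\xi-S_1)\,y'v_\perp-(C_2\eta-S_2)\,\tilde y'u_\perp-v_\perp'Nu_\perp .
\end{aligned}
$$

Also $F=a+b'u+c'v+v'Mu$, where $a,b,c,M$ are affine in $w$. Comparing coefficients,

$$
\begin{aligned}
&a=CC_1C_2-qS_1S_2, && w'Mw=CS_1S_2-qC_1C_2,\\
&c'w=qS_1C_2-CC_1S_2, && b'w=qC_1S_2-CS_1C_2,\\
&c_\perp=S_1y,\quad (Mw)_\perp=-C_1y,\quad && b_\perp=S_2\tilde y,\quad (M'w)_\perp=-C_2\tilde y,
\end{aligned} \tag{B.4}
$$

and $v'Nu=-v'Mu$ for $u,v\perp w$.

*Step 1: $C$ and $q$ are affine.* From (B.4) and $q^2+\|y\|^2=C^2-1$ we get

$$
C_1C=C_2a+S_2c'w,\qquad C^2=a^2-\|c\|^2-S_1^2.
$$

Thus both $C$ and $C^2$ are polynomials of degree at most two in $w$. On every great circle $C$ then has trigonometric degree at most one. So its quadratic part is constant on the sphere, and $C$ is affine. By (B.4), so are $q$, $b'w$, $c'w$ and $w'Mw$.

It follows that the linear parts of $b(w)$ and $c(w)$ are scalar plus skew-symmetric matrices. Hence

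$$
y=p_\perp+Kw,\qquad \tilde y=\tilde p_\perp+\tilde Kw,
$$

with constant vectors $p,\tilde p$ and constant skew-symmetric matrices $K,\tilde K$.

*Step 2: $N$ is scalar plus skew-symmetric.* Write $M=M_0+M_1(w)$ with $M_1$ linear, and $w'Mw=m_0+m_1'w$. The odd parts of $Mw$ and $M'w$ give $M_0=m_0I-C_1K$ and $M_0'=m_0I-C_2\tilde K$. Therefore

$$
C_1K+C_2\tilde K=0. \tag{B.5}
$$

The even parts give

$$
M_1(w)w=\{(m_1+C_1p)'w\}w-C_1p,\qquad M_1(w)'w=\{(m_1+C_2\tilde p)'w\}w-C_2\tilde p.
$$

Put $t=m_1+C_1p+C_2\tilde p$. By these equations the trilinear form

$$
\Lambda(u,v,w)=v'M_1(w)u-(t'w)(u'v)+C_1(p'v)(u'w)+C_2(\tilde p'u)(v'w)
$$

vanishes when $u=w$ and when $v=w$. It is therefore alternating. Consequently $N=\mu I+\Sigma$ with $\Sigma$ skew-symmetric, where

$$
\mu=qC_1C_2-CS_1S_2-(C_1p+C_2\tilde p)'w,\qquad v'\Sigma u=C_1v'Ku-\Lambda(u,v,w). \tag{B.6}
$$

*Step 3: the two types.* We have $R'R=RR'=(C^2-1)I$, and $N$ is normal. So $yy'=\tilde y\tilde y'$. As $y$ and $\tilde y$ are polynomial, $\tilde y=\varepsilon y$ for a fixed sign $\varepsilon$, and hence $\tilde K=\varepsilon K$. The lower blocks of $RR'$ give

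$$
(q+\varepsilon\mu)y=0,\qquad \Sigma y=0,\qquad \Sigma'\Sigma=(C^2-1-\mu^2)I-yy'. \tag{B.7}
$$

Suppose first that $y\not\equiv0$. Then $\mu=-\varepsilon q$. Averaging (B.6) over $w$ gives $\bar C=\bar q\cosh(\delta_1+\varepsilon\delta_2)$, where bars denote averages. Since $|\bar q|<\bar C$, the number $\delta_3:=|\delta_1+\varepsilon\delta_2|$ is positive. So $C_1+\varepsilon C_2\ne0$, and (B.5) gives $K=0$. Thus $p\ne0$ and

$$
(C+q)(C-q)=1+\|y\|^2=h^2-(p'w)^2,\qquad h=(1+\|p\|^2)^{1/2}.
$$

Write $C\pm q=\kappa_\pm(h+g_\pm'w)$ with $\kappa_\pm>0$. The odd part of the last identity gives $g_+=-g_-=:g$. Comparing maxima gives $\kappa_+\kappa_-=1$, and then $g=\pm p$. Since $\bar C=\bar q\cosh\delta_3$, we obtain

$$
C\pm q=(C_3\pm S_3)(h\pm g'w), \tag{B.8}
$$

which implies (B.3).

By (B.7), $\Lambda(p,\cdot,\cdot)=0$, and $\|\Sigma u\|=\|p\|$ for orthonormal $u,w\perp p$. So $\Lambda/\|p\|$ defines a cross product on $p^\perp$, and $d\in\{2,4,8\}$. If $\varepsilon=-1$, then $R$ is scalar plus skew-symmetric. If $\varepsilon=1$, this is true after changing the sign of its first column. As $d$ is even, $\varepsilon\det R\le0$. This is type (B).

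Suppose next that $y\equiv0$. Then $p,\tilde p,K$ and $\tilde K$ vanish. The same factorization, with $p=0$, shows that $C$ and $q$ are constant. By (B.7), $|\mu|\le|q|$, which by (B.6) forces $q>0$. So $C=C_3$ and $q=S_3$ for some $\delta_3\in(0,\infty)$, and (B.8) holds with $g=0$ and $h=1$. Now

$$
\frac{\mu}{q}=\frac{\cosh\delta_1\cosh\delta_2-\cosh\delta_3}{\sinh\delta_1\sinh\delta_2}=:\cos\theta,
$$

which is the hyperbolic law of cosines. Also $\Sigma'\Sigma=S_3^2\sin^2\theta\,I$, so $-\Lambda/(S_3\sin\theta)$ defines a cross product when $\sin\theta\neq0$. Formula (B.2) follows from (B.4) and Step 2. This is type (A).

*Step 4: the pair $(U,V)$.* By Lemma 1 its function is $F_{UV}=C^*-v'R^*u$. Let $e=g/\|g\|$ in type (B), and let $e$ be any unit vector in type (A). The first formula for $F$ shows that $F(e,\pm e,w)$ depends on $w$ only through $e'w$. It is affine in $w$, so by (B.8)

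$$
F_{UV}(e,\pm e)^2=F(e,\pm e,e)\,F(e,\pm e,-e)=(C\mp q)(e)\,(C\mp q)(-e)=(C_3\mp S_3)^2.
$$

Hence $C^*=C_3$ and $R^*=S_3Q$, where $Q\in O(d)$ and $Qe=e$. In type (A) this gives $Q=I$.

In type (B), apply Steps 1–3 to $(W,Q'V,U)$, conditioning now on $U$. The skew-symmetric matrices found there vanish. So the term of $F$ that is bilinear in $(u,Q'v)$ and free of $w$ is a multiple of $u'Q'v$. But this term is $m_0u'v$, with $m_0=\varepsilon\bar q\ne0$. Thus $Q$ is scalar, and $Qe=e$ gives $Q=I$. $\square$

### B.3. Proof of (i) and (ii)

Part (i) follows from Lemma 2 after making $(U_i,U_k)$ and $(U_j,U_k)$ standard.

Now let all pairs be dependent. Fix $k$ and make every pair $(U_j,U_k)$ standard. By Lemma 2 all pairs are then standard.

For $i,j\ne k$, let $Q_{ij}(w)=R(w)/(C(w)^2-1)^{1/2}$ be the orthogonal matrix of the triple $(U_i,U_j,U_k)$. It is defined for all $w$ but at most one, since $C\geq1$ and (B.3) has a single minimum point. Applying Lemma 2 to the conditional law of three variables given $U_k=w$ shows that

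$$
Q_{il}(w)=Q_{jl}(w)\,Q_{ij}(w). \tag{B.9}
$$

Let $d\ne3,7$. In both types $\delta_{ij}=|\delta_{ik}+\varepsilon_{ij}\delta_{jk}|$ for a sign $\varepsilon_{ij}$. If $d$ is even, $\det Q_{ij}=-\varepsilon_{ij}$. If $d$ is odd, $Q_{ij}=-\varepsilon_{ij}I$ on $w^\perp$. In either case (B.9) gives $-\varepsilon_{ij}=s_is_j$ for some signs $s_j$. The points $\log r_j=s_j\delta_{jk}$ and $\log r_k=0$ have the required distances.

Let $d\in\{3,7\}$, so that every triple is of type (A). Fix a second index, called $1$. On $w^\perp$ write $Q_{1j}=\cos\theta_j\,I+\sin\theta_j\,J^j_w$. The symmetric part of $Q_{ij}=Q_{1j}Q_{1i}'$ on $w^\perp$ is a constant scalar. If $\sin\theta_i\sin\theta_j\ne0$, it follows that $J^i_wJ^j_w+J^j_wJ^i_w=-2\nu I$ for a constant $\nu$.

The skew-symmetric map $J_w^j-\nu J_w^i$ then anticommutes with $J^i_w$ and has square $(\nu^2-1)I$. Unless it vanishes, $w^\perp$ is a vector space over the quaternions. This is impossible in dimension $2$ or $6$. So one cross product serves for all $j$, and there are angles $\vartheta_j$ with

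$$
Q_{ij}(w)=\exp\{(\vartheta_j-\vartheta_i)J_w\}. \tag{B.10}
$$

Place $\lambda_j$ at polar coordinates $(\delta_{jk},\vartheta_j)$ about a point $\lambda_k$. By the law of cosines, the mutual distances are the $\delta_{ij}$. This proves (ii).

### B.4. Excluding type (B)

In this subsection $d\in\{2,4,8\}$. A *profile* of a pairwise dependent completely Cauchy vector is a positive vector $(x_j)$ with $2\delta_{ij}=|\log x_i-\log x_j|$. By (ii) a profile exists. Its entries are distinct, and it is unique up to the maps $x\mapsto cx$ and $x\mapsto c/x$. Put $H(x)=(x+x^{-1})/2$.

The type of a triple does not depend on its order. Indeed, $F$ is invariant under $(u,v,w)\mapsto(-u,-v,-w)$ in type (A), by (B.2), and is not in type (B), by (B.3).

**Lemma 3.** *Let $(U_1,\dots,U_n)$, $n\ge5$, be completely Cauchy with standard pairs and profile $(x_j)$. Fix $k$, and consider the conditional vector given $U_k=w$ at any $w$ where it is pairwise dependent. One of the following holds.*

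(a) *All triples containing $k$ are of type (A), and the conditional vector has profile $(x_j)_{j\ne k}$.*

(b) *All triples containing $k$ are of type (B), and the conditional vector has profile $(H(\beta x_j)+\alpha'w)_{j\ne k}$. Here $\beta>0$ and $\alpha\in S^{d-1}$ do not depend on $w$.*

**Proof.** Let $\delta_{ij}(w)$ be the conditional distances. In type (A), $e^{2\delta_{ij}(w)}$ is a constant greater than one. In type (B), write $g=\alpha_{ij}/\sinh\tau_{ij}$ with $\|\alpha_{ij}\|=1$ and $\tau_{ij}>0$. Then (B.3) gives

$$
e^{2\delta_{ij}(w)}=\frac{C+1}{C-1}=\frac{\cosh(\tau_{ij}+\delta_{ij})+\alpha_{ij}'w}{\cosh(\tau_{ij}-\delta_{ij})+\alpha_{ij}'w}. \tag{B.11}
$$

Let $\mathcal L$ be the set of functions $y+\alpha'w$ with $y\ge1$ and $\|\alpha\|=1$. No nontrivial product of integer powers of distinct members of $\mathcal L$ is constant. To see this, restrict them to a generic great circle $|z|=1$. They become nonconstant, mutually nonproportional Laurent polynomials. Each has a pair of zeros $\zeta,1/\bar\zeta$ that determines it up to a factor, so no two share a zero.

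For all but finitely many $w$ the conditional vector has a profile. At such $w$ we can choose signs so that $\Phi_{ij}=e^{\pm2\delta_{ij}(w)}$ satisfies $\Phi_{ji}=\Phi_{ij}^{-1}$ and $\Phi_{ij}\Phi_{jl}=\Phi_{il}$. Some choice of signs works on a set of positive measure, and hence identically.

If two of $\Phi_{ij},\Phi_{jl},\Phi_{li}$ are constant, so is the third. If exactly one were constant, it would equal $1$ by the property of $\mathcal L$, which is false. So either all the $\Phi_{ij}$ are constant, which is (a), or none is.

In the second case fix an index $m\ne k$ and write $\Phi_{jm}=A_j/B_j$ with distinct $A_j,B_j\in\mathcal L$. The function $\Phi_{ij}=A_iB_j/(B_iA_j)$ is a ratio of two members of $\mathcal L$. So $A_i=A_j$ or $B_i=B_j$ for each pair $i,j$. It follows that all the $A_j$ coincide or all the $B_j$ coincide. After inverting every $\Phi_{ij}$ if necessary, (B.11) gives

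$$
\Phi_{ij}=\frac{y_i+\alpha'w}{y_j+\alpha'w},\qquad \{y_i,y_j\}=\{\cosh(\tau_{ij}\pm\delta_{ij})\}.
$$

Let $P_j=\{\beta>0;\ H(\beta x_j)=y_j\}$. This set has one or two elements, with geometric mean $1/x_j$, so the $P_j$ are distinct. One of the numbers $e^{\pm\tau_{ij}}(x_ix_j)^{-1/2}$ lies in $P_i\cap P_j$. Distinct, pairwise intersecting sets of size at most two either have a common element or are the three edges of a triangle. There are $n-1\ge4$ sets, so they have a common element $\beta$. This gives (b). $\square$

**Lemma 4.** *If $n\ge7$ in Lemma 3, every triple is of type (A).*

**Proof.** Otherwise there are two indices $k$ and $l$ for which (b) holds. Let $\mathcal I$ be the set of the other indices, so $|\mathcal I|\ge5$. Dependence is an open condition on the conditioning values. Hence there are nonempty open sets $E_1,E_2\subset S^{d-1}$ such that, for $z\in E_1$ and $w\in E_2$, the conditional vectors given $U_k=z$, given $U_l=w$ and given both are pairwise dependent. Let $X(z,w)\in\mathbb R^{\mathcal I}$ be a profile of the last of these.

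Given $U_k=z$, a profile is $(y_j+\alpha'z)_j$ with distinct $y_j$. Make the pairs of this conditional vector standard, and apply Lemma 3 to it with the index $l$. For each $z$ we may then take $X(z,w)$ to be

$$
\text{(a)}\ \ (y_j+\alpha'z)_{j\in\mathcal I}\qquad\text{or}\qquad\text{(b)}\ \ \big(H\{\beta_z(y_j+\alpha'z)\}+\eta_z(w)\big)_{j\in\mathcal I},
$$

where the case depends only on $z$, and $\eta_z(w)$ does not depend on $j$.

Call two vectors equivalent if one real fractional linear map, applied to every entry, takes the first to the second. In both cases the class of $X(z,w)$ does not depend on $w$. Exchanging $k$ and $l$ shows that it does not depend on $z$ either. Let $(c_j)_{j\in\mathcal I}$ represent it.

For each $z\in E_1$ we thus have a rational function $G_z$ with $G_z(y_j)=c_j$ for $j\in\mathcal I$. In case (a) it has degree one. In case (b) it has degree two and satisfies $G_z(-\alpha'z)=G_z(\infty)$. Rational functions of degree at most two that agree at five points coincide, so $G_z=G$ does not depend on $z$. If $G$ had degree two, it would take the value $G(\infty)$ at infinitely many points. So case (a) holds for every $z\in E_1$.

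The distances given $(U_k,U_l)=(z,w)$ therefore vary with $z$ and not with $w$. By symmetry they vary with $w$ and not with $z$. This is a contradiction. $\square$

### B.5. Proof of (iii) and (iv)

We may assume that $\mathcal J$ is finite. Let $V\sim MC_d(r)$. We show that $U_A$ and $V_A$ have the same law, by induction on $m=|A|$. For $m\le2$ this is (ii).

Let $m\ge3$ and write $A=B\cup\{i,j,l\}$ with $|B|=m-3$. Condition $U$ and $V$ on the same values of their components in $B$. By the induction hypothesis the two conditional vectors have the same pairs. By Theorem 2(ii), one set of Möbius transformations makes all these pairs standard, with distances $\delta_{ij}$.

All triples of both transformed vectors are of type (A). In case (iii) this follows from Lemma 2. In case (iv) it follows from Lemma 4, since $|\mathcal J|-m+3\ge7$ components remain. The triangles are degenerate, so by (B.2) the laws of the triples are determined by the distances. The components $i,j,l$ therefore have the same conditional law under $U$ and $V$. Since $U_B$ and $V_B$ also have the same law, the induction is complete.

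### B.6. Proof of (v)

Let $d=3$, let $(U_1,\dots,U_n)$ be completely Cauchy with standard pairs and the distances of $\lambda_1,\dots,\lambda_n$, and let $V\sim MQ(\lambda)$. We show by induction on $n$ that $U$ has the law of $V$ or of $-V$. This suffices for infinite $\mathcal J$ too. One nondegenerate triangle fixes the sign, by (B.2), and if there is none, (iii) shows that the sign is immaterial.

The claim is clear for $n\le2$. Take $k=n$ in (B.10), with the usual cross product. The numbers $\cos(\vartheta_i-\vartheta_j)$ are the same for $U$ and $V$. So the two sets of angles agree up to an additive constant and a common sign. Replacing $U$ by $-U$ reverses the angles, by (B.2). We may therefore assume that they agree.

Put $C_j=\coth\delta_{jn}$, $S_j=1/\sinh\delta_{jn}$ and

$$
\hat u_j=(C_jw'u_j-S_j)w+\exp(-\vartheta_jJ_w)\,u_{j\perp}.
$$

Given that the $n$th component equals $w$, the maps $u_j\mapsto\hat u_j/(C_j-S_jw'u_j)$ make all pairs standard under both laws, with unchanged distances. By induction each transformed conditional vector has the law of $\pm(V_1,\dots,V_{n-1})$. If $\lambda_1,\dots,\lambda_{n-1}$ are collinear, the two signs give the same law by (iii), and we are done.

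Otherwise suppose that $\lambda_1,\lambda_2,\lambda_3$ are not collinear. The sign can be read from the last term of (B.2) for this triple, so by continuity it does not depend on $w$. Suppose that $U$ and $V$ have opposite signs. Then their functions $F(u_1,u_2,u_3,w)$ differ by a nonzero constant multiple of $\det(\hat u_1,\hat u_2,\hat u_3)$. This determinant must therefore be affine in $w$. Averaging it over $\pm u_3$ and setting $u_1=u_2=u$ gives

$$
\pm S_3\sin(\vartheta_1-\vartheta_2)\{1-(w'u)^2\}.
$$

Hence $\sin(\vartheta_1-\vartheta_2)=0$, and likewise $\sin(\vartheta_1-\vartheta_3)=0$. Then $\lambda_1,\lambda_2,\lambda_3$ lie on one geodesic through $\lambda_n$, a contradiction. So the signs agree, and $U$ has the law of $V$. $\square$

## Appendix C: Proof of Theorem 5

Let $(U,V)$ have density $f$, with exit marginals and conditionals. Then $F=f^{-2/d}$ is affine in each argument, and $G=f_U^{-2/d}$ is affine. Let $\eta(u)$ be the parameter of $V$ given $U=u$, and put $s=1-\|\eta\|^2$. Write

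$$
F=Gs^{-2/d}\|v-\eta\|^2=A(u)+B(u)'v.
$$

Then

$$
\frac AG=(2-s)s^{-2/d},\qquad \frac{A^2-\|B\|^2}{G^2}=s^{2-4/d}. \tag{C.1}
$$

We claim that $s$ is constant. Restrict $u$ to a great circle. After a Möbius change of its parameter, $A/G$ and the entries of $B/G$ are trigonometric polynomials of degree at most one. We may take $A/G=\alpha_0+\alpha_1\cos\theta$.

Suppose that $\alpha_1\ne0$. The function $(2-s)s^{-2/d}$ is strictly decreasing on $(0,1]$, so $s$ is a nonconstant even function of $\theta$. The second expression in (C.1) is then a polynomial of degree at most two in $\cos\theta$, and hence in $A/G$. Therefore

$$
s^2=\beta_0s^{4/d}+\beta_1(2-s)s^{2/d}+\beta_2(2-s)^2
$$

on an interval, and so for all $s>0$. Since $4/d<2$, letting $s\to0$ gives in turn $\beta_2=0$, $\beta_1=0$ and $\beta_0=0$. This is absurd, and the claim follows.

Write $F\propto1+b'u+c'v+v'Mu$. The claim and its counterpart for $U$ given $V$ yield constants $\kappa_1,\kappa_2\in[0,1)$ with

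$$
\|c+Mu\|^2=\kappa_1(1+b'u)^2,\qquad \|b+M'v\|^2=\kappa_2(1+c'v)^2.
$$

As in Lemma 1, these identities give

$$
M'c=\kappa_1b,\qquad Mb=\kappa_2c,\qquad M'M=\kappa_1bb'+\nu I,
$$

where $\nu=\kappa_1-\|c\|^2=\kappa_2-\|b\|^2$.

If $b\ne0$, computing $M'Mb$ in two ways gives $\kappa_1\nu=\nu$, so $\nu=0$. Then $M$ vanishes on $b^\perp$ and $Mb=\|b\|^2c$. Thus $M=cb'$, and $U$ and $V$ are independent. The same holds if $c\ne0$. A dependent pair therefore has $b=c=0$ and $M$ proportional to an orthogonal matrix. This is the law $BS_d(\rho Q)$.

Finally, suppose that $U_1$ depends on both $U_2$ and $U_3$. Given $U_2$, the pair $(U_1,U_3)$ has exit marginals and conditionals, and $U_1$ is not uniform. By the first part, $U_1$ and $U_3$ are conditionally independent. So the density of $U_1$ given $(u_2,u_3)$ does not involve $u_3$. By symmetry it does not involve $u_2$. This contradicts the dependence. $\square$

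## References

Adler, V.E. (1993). Recuttings of polygons. *Funct. Anal. Appl.* **27** 141–143.

Arnold, B.C., Castillo, E. and Sarabia, J.M. (1999). *Conditional Specification of Statistical Models*. New York: Springer.

Brown, R.B. and Gray, A. (1967). Vector cross products. *Comment. Math. Helv.* **42** 222–236.

Carrière, G., Lhéritier, A. and Cazals, F. (2026). Circula-based multivariate distributions on the flat torus, with applications in structural biology. arXiv:2605.12577.

Gelfand, I. and Retakh, V. (1996). Noncommutative Vieta theorem and symmetric functions. In *The Gelfand Mathematical Seminars, 1993–1995* 93–100. Boston: Birkhäuser.

Izosimov, A. (2022). Polygon recutting as a cluster integrable system. arXiv:2201.12503.

Jones, M.C., Pewsey, A. and Kato, S. (2015). On a class of circulas: copulas for circular distributions. *Ann. Inst. Statist. Math.* **67** 843–862.

Kato, S. (2009). A distribution for a pair of unit vectors generated by Brownian motion. *Bernoulli* **15** 898–921.

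Kato, S. (2010). A Markov process for circular data. *J. R. Stat. Soc. Ser. B* **72** 655–672.

Kato, S., Ley, C., Loizidou, S. and Mardia, K.V. (2024). The trivariate wrapped Cauchy copula. arXiv:2401.10824.

Kato, S. and McCullagh, P. (2020). Some properties of a Cauchy family on the sphere derived from the Möbius transformations. *Bernoulli* **26** 3224–3248.

Kato, S. and Pewsey, A. (2015). A Möbius transformation-induced distribution on the torus. *Biometrika* **102** 359–370.

Mardia, K.V., Hughes, G., Taylor, C.C. and Singh, H. (2008). A multivariate von Mises distribution with applications to bioinformatics. *Canad. J. Statist.* **36** 99–109.

McCullagh, P. (1996). Möbius transformation and Cauchy parameter estimation. *Ann. Statist.* **24** 787–808.

Wehrly, T.E. and Johnson, R.A. (1980). Bivariate models for dependence of angular observations and a related Markov process. *Biometrika* **67** 255–256.
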